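# Momentum Warm-Up Preserves Implicit Regularization at Every Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Polyak's and Nesterov's methods, run on the unregularized least squares loss, solve phase retrieval at the accelerated rate for Gaussian sensing vectors of arbitrary covariance. For condition number $\kappa\le e^n$, it suffices to take $O(n\log(n\kappa))$ measurements and $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. The iterates stay incoherent and close to their leave-one-out sequences, provided that the momentum is increased gradually. With constant momentum, deleting one measurement can instead move the iterates by a constant. Our main theorem depends only on an effective dimension, allows noise, and extends to smooth single-index losses. It therefore also gives an accelerated early stopping guarantee for nonconvex problems with fewer measurements than unknowns.

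## 1 Introduction

Gradient descent solves several nonconvex estimation problems without projections or penalties. Ma, Wang, Chi and Chen [1] explained this by *implicit regularization*. Deleting one measurement barely changes the trajectory, so the iterates never align with a single sensing vector. They therefore avoid the points where the loss has large curvature.

Maunu and Molina-Fructuoso [2] asked whether this mechanism survives acceleration, and studied phase retrieval with standard Gaussian sensing vectors. In that model the Hessian at the solution has bounded condition number, so there is little to accelerate. The question matters most for ill-conditioned problems, where momentum can replace $\kappa$ iterations by $\sqrt\kappa$.

There it meets a real obstacle. An accelerated method is a weakly damped oscillator, and small changes in its frequencies accumulate over many periods. Treating these changes as perturbations of a fixed quadratic costs a power of $\kappa$ in the sample size or in the accuracy of the starting point. We show that a gradual increase of the momentum removes this cost.

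### 1.1 Outline of Contributions

1. We prove implicit regularization and accelerated convergence for both momentum methods under an arbitrary covariance (Theorem 1 and Corollary 1). The step size and the radius of the basin are constants. The condition number enters the sample size only through a logarithm, and no sample splitting is used.
2. The theorem is dimension-free. It yields accelerated early stopping for noisy, overparameterized phase retrieval (Corollary 2), and it holds for a general class of smooth losses (Theorem 2).
3. We show that leave-one-out proximity can fail in the same model when the momentum is constant (Proposition 1).

### 1.2 Review of Related Work

For identity covariance and $m\gtrsim n\log n$, gradient descent from a spectral start needs $O(\log n\log(1/\varepsilon))$ iterations [1]. Random starts are treated in [3].

The closest work is [2], which states the bound $O(\sqrt{\log n}\log(1/\varepsilon))$ for constant momentum. We take from it the question and the idea of comparing momentum trajectories with leave-one-out trajectories. Its proof bounds the norm of the two-step iteration matrix through its eigenvalues. That matrix contains an identity block and so has norm at least one. We therefore do not use the lemmas of [2].

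Nesterov's method is stable on quadratics [4], but exponentially unstable on general smooth convex functions [5]. Stability of the output can be restored by explicit regularization [6], and stochastic momentum is studied in [7]. Polyak's method with constant parameters does not accelerate on general smooth strongly convex functions [8]. It does accelerate near a fixed quadratic when the deviation is polynomially small in $\kappa$ [9].

Early stopping of accelerated methods is analyzed for linear least squares in [10]. Gradient dynamics for anisotropic phase retrieval are studied in [11]. We know of no earlier accelerated guarantee for unregularized phase retrieval whose sample size is free of powers of $\kappa$.

Several of our tools are borrowed. Schedules of the form $1-r/t$ and their Lyapunov functions appear in [12], and increasing the momentum during training is common practice [13]. Energy estimates that use the time variation of the coefficients are classical for wave equations [14]. Leave-two-out arguments appear in [15].

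### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. We set $\|x\|_\Sigma^2=x^T\Sigma x$ and $\|x\|_\lambda^2=x^T(\Sigma+\lambda I)x$. The constants $c,C>0$ may change from line to line. They depend only on the parameters $r$ and $A$ introduced below, unless stated otherwise.

## 2 Background

We first describe the measurement model and then the two algorithms.

### 2.1 Phase Retrieval

**Assumption 1.** The vectors $a_1,\dots,a_m\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$ and the scalars $g_1,\dots,g_m\sim\mathcal N(0,1)$ are independent. We normalize so that $\|\Sigma\|=1$ and $\|x_*\|_\Sigma=1$. With $s_i=a_i^Tx_*$ and $\sigma\in[0,1]$, we observe $y_i=s_i^2+\sigma g_i$.

The loss is
$$f(x)=\frac1m\sum_{i=1}^m\phi_i(a_i^Tx),\qquad \phi_i(u)=\tfrac14(u^2-y_i)^2.$$

The *spectral initialization* with parameter $\lambda_0>0$ uses
$$Y=\frac1m\sum_i y_ia_ia_i^T,\qquad Q=\frac1m\sum_i a_ia_i^T+\lambda_0I.$$
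Let $v$ maximize $v^TYv$ subject to $v^TQv=1$, and set $x^0=(v^TYv/3)^{1/2}v$. This does not require knowledge of $\Sigma$. Since $x_*$ is identifiable only up to sign, the analysis takes the sign of $v$ nearer to $x_*$.

### 2.2 Accelerated Methods

Starting from $x^{-1}=x^0$, Polyak's and Nesterov's methods are
$$x^{t+1}=x^t+\beta_t(x^t-x^{t-1})-\eta\nabla f(x^t),\tag{P}$$
$$x^{t+1}=x^t+\beta_t(x^t-x^{t-1})-\eta\nabla f\big(x^t+\beta_t(x^t-x^{t-1})\big).\tag{N}$$
Fix a constant $r>4$ and a number $\mu$ with $0\le\mu\le\lambda_{\min}(\Sigma)$. We use the warm-up schedule
$$\beta_t=(1-\sqrt{\eta\mu})\,\frac{t}{t+r}.\tag{W}$$
The choice $\mu=0$ is always allowed.

For a set $S$ of indices, $x^{t,S}$ denotes the sequence obtained by omitting the summands in $S$ from $f$, $Y$ and $Q$. The factor $1/m$ is kept. We abbreviate $S=\{i\}$ by $i$ and $S=\{i,j\}$ by $ij$.

## 3 Convergence for Accelerated Gradient Methods

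Section 3.1 shows the difficulty with constant momentum. Section 3.2 states the main results, and Section 3.3 discusses them.

### 3.1 Implicit Regularization

A constant step size requires a bounded Hessian along the trajectory. Closeness to $x_*$ does not ensure this, because one summand contributes about $3(a_i^Tx)^2a_ia_i^T/m$. We also need *incoherence*, meaning that $\max_i|a_i^T(x^t-x_*)|$ is at most logarithmic.

The leave-one-out argument deduces incoherence from the proximity of $x^t$ to $x^{t,i}$, which is independent of $a_i$. Constant momentum can destroy this proximity.

**Proposition 1.** *Fix $\delta_0\in(0,1/4]$. Let $2\le n\le m$, $\sigma=0$, $\eta=\mu=m^{-12}$, $\Sigma=\mathrm{diag}(1,\mu,\dots,\mu)$ and $x_*=e_1$. Start all sequences at $(1+\delta_0)x_*$, and run (P) or (N) with constant momentum $\beta\in[1-2\sqrt{\eta\mu},1]$. With probability tending to one as $m\to\infty$, at least a quarter of the indices $i$ satisfy*
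$$\max_{t\le m^2/\sqrt\eta}\|x^t-x^{t,i}\|_\Sigma\ge\delta_0.$$

For small $\delta_0$, Theorem 1 with $\lambda=m^{-4}$ bounds the same quantity by $C\log^2m/m$ under (W).

### 3.2 Convergence of (P) and (N)

For $\lambda>0$, define a time horizon, a logarithmic factor and an effective dimension:
$$T=\lfloor(\eta\lambda)^{-1/2}\rfloor,\qquad \ell=\log(mT),\qquad N=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}+\ell.$$
The updates do not depend on $\lambda$.

**Theorem 1.** *Under Assumption 1, let $0<\eta\le c$, $0<\lambda\le\lambda_0\le c/\|x_*\|^2$ and $m\ge CN\ell$. Run (P) or (N) with schedule (W). Start from the spectral initialization, or from any fixed point with $\|x^0-x_*\|_\lambda\le c$. With probability at least $1-m^{-10}$, for all $t\le T$,*
$$\|x^t-x_*\|_\lambda\le Ce^{-c\sqrt{\eta\mu}\,t}\,\frac{\|x^0-x_*\|}{\sqrt\eta\,(t+1)}+C\sigma\sqrt{\frac Nm},\tag{1}$$
$$\max_i|a_i^T(x^t-x_*)|\le\sqrt\ell,\qquad \max_i|a_i^T(x^t-x^{t-1})|\le(1-\beta_t)\sqrt\ell,\tag{2}$$
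$$\max_i\|x^t-x^{t,i}\|_\lambda\le C\,\frac{\sqrt N\,\ell^{3/2}}m.\tag{3}$$
*On the same event, the spectral initialization satisfies $\|x^0-x_*\|\le\lambda_0^{-1/2}$.*

The first consequence is exact recovery at the accelerated rate.

**Corollary 1.** *Let $\sigma=0$ and $n\ge2$, let $\Sigma$ have condition number $\kappa\le e^n$, and let $m\ge Cn\log(n\kappa)$. Take $\eta=c$, $\mu=1/\kappa$, and the spectral initialization with $\lambda_0=\mu/m$. With probability at least $1-m^{-10}$, for every $t\ge0$,*
$$\|x^t-x_*\|_\Sigma\le Ce^{-ct/\sqrt\kappa},\qquad \max_i|a_i^T(x^t-x_*)|\le C\sqrt{\log(m\kappa)}.$$

The second consequence allows $n$ to be arbitrarily larger than $m$.

**Corollary 2.** *Suppose that the $k$th eigenvalue of $\Sigma$ is at most $k^{-\alpha}$, where $\alpha>1$, and that $\|x_*\|\le R$. Take $\eta=c$, $\mu=0$, and the spectral initialization with $\lambda_0=c/R^2$. Set*
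$$\lambda=\max\big\{(\sigma^2/m)^{\alpha/(\alpha+1)},\ (C_\alpha\log m/m)^\alpha\big\}.$$
*For $m\ge C_{\alpha,R}$, with probability at least $1-m^{-10}$, the iterate at time $T\asymp\lambda^{-1/2}$ satisfies $\|x^T-x_*\|_\Sigma^2\le C_{\alpha,R}\lambda$.*

The analysis of the iterations uses only the following properties of the loss. They hold for phase retrieval, and also for logistic regression after the loss is multiplied by a constant.

**Assumption 2.** The function $\phi_i(u)=\phi(u;s_i,g_i)$ is four times continuously differentiable in $u$, and
$$|\phi_i^{(k)}(u)|\le A(1+|u|+|s_i|+|g_i|)^{4-k}\quad(1\le k\le4),\qquad \mathbb E\,\phi_i''(s_i)a_ia_i^T\succeq\Sigma.$$

**Theorem 2.** *Let the loss satisfy Assumption 2, and put $\Delta=\|(\Sigma+\lambda I)^{-1/2}\nabla f(x_*)\|$. For a fixed starting point, Theorem 1 holds with $\Delta$ in place of $\sigma\sqrt{N/m}$, and with failure probability $m^{-10}+\mathbb P(\Delta>c)$.*

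When $x_*$ is a critical point of the population risk, $\mathbb E\Delta^2\le CN/m$.

The proof, given in the appendix, has three steps.

1. The linearized dynamics is stable, uniformly in $\kappa$, if the Hessian changes by at most a small multiple of $1-\beta_t$ per step. Warm-up makes this possible, because fast oscillations die out before the damping becomes weak.
2. Such a bound on the Hessian requires incoherence of the *velocity*. This calls for a leave-one-out bound on velocities. That bound in turn requires control of accelerations and of leave-two-out differences.
3. This chain of requirements closes at second order. Count a time difference and the deletion of a sample each as one derivative. Euclidean bounds on two derivatives give incoherence of one derivative, and that suffices to propagate the Euclidean bounds.

### 3.3 Discussion

The speed-up in Corollary 1 is not an artifact of a conservative step size. Lemma 1(d) below gives $\Sigma\preceq\nabla^2f(x_*)\preceq7\Sigma$ in that setting. Hence the local contraction factor of gradient descent is at least $1-14/\kappa$ for every constant step size. For $\Sigma=I$, Corollary 1 gives $O(\log(1/\varepsilon))$ iterations from $O(n\log n)$ measurements.

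For constant noise, Corollary 2 gives the classical rate $m^{-\alpha/(\alpha+1)}$ of linear regression. As in the linear theory [10], the stopping time is the square root of the time $1/\lambda$ prescribed for gradient descent.

There are three limitations. The condition $r>4$ excludes the classical choice $r=3$. We do not treat random initialization. Finally, Proposition 1 concerns proximity only, and does not say that constant momentum fails to converge.

## 4 Conclusions

For Gaussian phase retrieval with arbitrary covariance, acceleration is compatible with implicit regularization once the momentum is warmed up. The dependence on conditioning appears in the number of iterations and, up to a logarithm, not in the number of measurements. The range $r\le4$, and problems with continuous symmetries such as matrix completion, remain open to this approach.

## Appendix A. Proof of Main Theorems

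### A.1 Coordinates

We work under Assumption 2. Put $\Sigma_\lambda=\Sigma+\lambda I$ and
$$z=\Sigma_\lambda^{1/2}x,\qquad b_i=\Sigma_\lambda^{-1/2}a_i,\qquad P=\Sigma\Sigma_\lambda^{-1},\qquad M=(\eta\Sigma_\lambda)^{-1},\qquad q=\sqrt{\eta\mu}.$$
Then $b_i\sim\mathcal N(0,P)$, $z_*^TPz_*=1$, $\|z_*\|^2\le2$, and
$$I\preceq2\eta M,\qquad q^2M\preceq P\preceq I,\qquad I\preceq2P+T^{-2}M.\tag{4}$$
For vectors we write $\langle u,w\rangle=u^TMw$ and $|w|^2=\langle w,w\rangle$. Thus $\|z\|=\|x\|_\lambda$ and $|z|=\|x\|/\sqrt\eta$.

Let $F^S(z)=\frac1m\sum_{i\notin S}\phi_i(b_i^Tz)$, and define
$$\Gamma_i(z)=\tfrac1m\phi_i'(b_i^Tz)\,b_i,\qquad H^S(p,p')=\int_0^1\nabla^2F^S\big(\alpha p+(1-\alpha)p'\big)\,d\alpha.$$
Then $\nabla F^S(p)-\nabla F^S(p')=H^S(p,p')(p-p')$. An empty superscript is omitted.

Sequences are extended as constants to negative times, and $Dw_t=w_t-w_{t-1}$. Set $\nu=0$ for (P) and $\nu=1$ for (N), and write
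$$(\mathcal Lw)_t=M(Dw_{t+1}-\beta_tDw_t),\qquad \tilde w_t=w_t+\nu\beta_tDw_t.$$
Both algorithms then read $\mathcal Lz^S+\nabla F^S(\tilde z^S)=0$.

Let $\gamma_t=1-\beta_t=q+(1-q)r/(t+r)$ and $\rho_t=\gamma_t-\gamma_{t+1}$. Then
$$\frac r{t+r}\le\gamma_t\le q+\frac r{t+r},\qquad 0\le\rho_t\le\frac{\gamma_t^2}r,\qquad |D^k\beta_t|\le C\gamma_t^{k+1}\quad(k=1,2).\tag{5}$$
In particular, shifting $t$ by a bounded amount changes $\gamma_t$ by a bounded factor. By the product rule, bounds $B\gamma_t^k$ on $D^kw_t$ for all $k\le k_0\le2$, in any seminorm, pass to $\tilde w$ up to a constant.

For a set $J$ of indices, define
$$[w]_J=\|w\|+\ell^{-1/2}\max_{j\notin J}|b_j^Tw|,\qquad [w]=[w]_\emptyset,\qquad \theta=\frac{\sqrt N\,\ell^{3/2}}m.$$
Note that $\sqrt N\theta=(N\ell/m)\sqrt\ell$ and $\theta\le N\ell/m$.

Constants are chosen in the following order: $\epsilon$ in Lemma 2, a large $K$, a small $\delta$, and finally the constants $c,C$ in the hypotheses of the theorems. In particular, we may assume $K^3\delta\le1$ and $N\ell/m\le\delta$.

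### A.2 Proofs of the Theorems and Corollaries

*Proof of Theorems 1 and 2.* Work on the event of Lemma 1, with $\Delta\le\delta$. For phase retrieval, Lemma 1(e) gives $\Delta\le C\sigma\sqrt{N/m}\le\delta$.

The bounds (12)–(14) of Lemma 4 hold at $t=0$. This is immediate for a fixed starting point, and it is Lemma 5 for the spectral one. By Lemma 4 they hold up to time $T$. Then (13) gives (3), and (15) gives (2).

The error $w=z-z_*$ solves $\mathcal Lw+H(\tilde z,z_*)\tilde w=-\nabla F(z_*)$. Its coefficients are slowly varying by (15) and Lemma 3(a). Lemma 2(a) with $B=\Delta$ gives (1). The bound on $\|x^0-x_*\|$ is part of Lemma 5. ∎

*Proof of Corollary 1.* Take $\lambda=\lambda_0$. Then $\ell\le C\log(m\kappa)$ and $N\le n+\ell$, so Theorem 1 applies. Since $P\succeq I/2$, (4) and Lemma 2 also hold with $T=\infty$.

For $w=z-z_*$ we have $|w_0|\le\delta/q$. The two bounds in Lemma 2(a) therefore give $\|w_t\|\le Ce^{-cqt}$, as long as the preceding coefficients are slowly varying. They are slowly varying up to time $T$.

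For $t\ge T-2$ we have $qt\ge\sqrt m-3$. Since $m\ge C\ell^2$, the decay bound gives $[w_t]\le C\sqrt N\|w_t\|\le\delta q\le\delta\gamma_t$. By Lemma 3(a), the coefficients remain slowly varying for one more step. Induction gives both claims for all $t$. ∎

*Proof of Corollary 2.* Here $\operatorname{tr}\Sigma\Sigma_\lambda^{-1}=O_\alpha(\lambda^{-1/\alpha})$ and $\ell=O_\alpha(\log m)$. The choice of $\lambda$ gives $m\ge CN\ell$ and $\sigma^2N/m=O_\alpha(\lambda)$. Apply (1) at $t=T$, using $\|x^0-x_*\|^2\le1/\lambda_0$. ∎

### A.3 Concentration

Below, $\nabla^3F(p)[u,w]$ and $\nabla^4F(p)[u',u,w]$ are the vectors obtained by leaving one argument free.

**Lemma 1 (Concentration).** *For each $\omega>0$ there is $C_\omega$ such that, if $m\ge C_\omega N\ell$, the following hold with probability at least $1-m^{-11}$.*

*(a) $\|b_i\|\le C\sqrt N$ and $|s_i|+|g_i|\le C\sqrt\ell$ for all $i$.*

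*(b) $|b_i^Tw|\le C\sqrt\ell\|w\|$ for $w=D^k(z_t^S-z_*)$ with $i\in S$ and $|S|\le2$, and for $w=D^k(z_t^i-z_t^{ij})$. Here $0\le k\le2$ and $t\le T$.*

*(c) If $[p-z_*]\le1$ and $S\supseteq J$, then for all $u',u,w$,*
$$\|\nabla^3F^S(p)[u,w]\|\le C[u]_J\|w\|,\qquad \|\nabla^4F^S(p)[u',u,w]\|\le C[u']_J[u]_J\|w\|.$$

*(d) For $|S|\le2$ and each of the weights $\chi_i=\phi_i''(s_i)$, $\chi_i=y_i$ and $\chi_i=1$,*
$$\Big\|\frac1m\sum_{i\notin S}\chi_ib_ib_i^T-\mathbb E\chi_1b_1b_1^T\Big\|\le\omega.$$

*(e) For phase retrieval, $\Delta\le C\sigma\sqrt{N/m}$.*

*Proof.* Parts (a) and (b) follow from Gaussian tail bounds and a union bound. In (b), each $w$ is independent of $b_i$.

Let $\bar b_i=(b_i,g_i)$. A matrix with $k$ such rows has norm at most $\sqrt{\operatorname{tr}P+1}+\sqrt k+x$, except with probability $e^{-x^2/2}$. A union bound gives, for all index sets $U$ and with $k=|U|$,
$$\Big\|\sum_{j\in U}\bar b_j\bar b_j^T\Big\|\le C_1\big(N+k\log(em/k)\big).$$

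Suppose that $\|\bar u\|\le1$ and $|\bar b_j^T\bar u|\le\sqrt\ell$ for $j\notin J$. Apply the last bound to $U=\{j\notin J:(\bar b_j^T\bar u)^2>x\}$, which is empty for $x\ge\ell$. Its left side is at least $kx$.

If $k\log(em/k)\le N$, the right side is at most $2C_1N$. Otherwise $x\le2C_1\log(em/k)$, and the right side is at most $Cme^{-cx}$. Integrating over $x\ge R$ gives
$$\Big\|\frac1m\sum_{j\notin J}\big((\bar b_j^T\bar u)^2-R\big)_+b_jb_j^T\Big\|\le C\Big(\frac{N\ell}m+e^{-cR}\Big).\tag{6}$$

Take $R=0$. After rescaling, (6) bounds the sample covariances weighted by $(b_j^Tu)^2$, $(b_j^Tp)^2$, $s_j^2$ and $g_j^2$. The unweighted one is bounded by the case $k=m$. Assumption 2 and Cauchy–Schwarz now give (c).

For (d) we use [16, Theorem 9]. For i.i.d. centered vectors whose marginals have sub-Gaussian norm at most a constant times their $L^2$ norm, it bounds the error of the sample covariance by $C\sqrt{(\operatorname{tr}V+x)/m}$ with probability $1-e^{-x}$. Here $V\preceq I$ is the covariance, $x\ge1$, and $m\ge\operatorname{tr}V+x$.

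Let $\chi_i'$ be $\chi_i$ clipped to $[-R,R]$. Apply the cited bound to $b_i$, and to $((\chi_i'+2R)/(3R))^{1/2}b_i$ multiplied by an independent random sign. The error for the clipped weights is then at most $CR\sqrt{N/m}$.

Since $|\chi_i|\le C(1+s_i^2+g_i^2)$, (6) bounds the remainder by $C(N\ell/m+e^{-cR})$. The expectation of the remainder has norm at most $Ce^{-cR}$. Omitting $S$ costs $CN\ell/m$. Choosing $R$ and then $C_\omega$ proves (d).

For (e), condition on the $b_i$. The vector $\nabla F(z_*)=-\frac\sigma m\sum_ig_is_ib_i$ is Gaussian. Its covariance has norm at most $C\sigma^2/m$ and trace at most $C\sigma^2N/m$, and $N\ge\ell$. ∎

### A.4 The Linearized Dynamics

Call symmetric matrices $H_t$ *slowly varying* if
$$H_t\succeq P-\epsilon I,\qquad \|H_t\|\le\|\mathbb E\nabla^2F(z_*)\|+1,\qquad \|DH_t\|\le\epsilon\gamma_t.$$
The middle bound is at most a constant, by Assumption 2. We study the equation
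$$\mathcal Lw+H\tilde w=\xi+M\zeta,\tag{7}$$
and measure its right side by
$$B_t=\|\xi_t\|+\gamma_t^{-1}\big(\|D\xi_t\|+|\zeta_t|\big).$$

**Lemma 2 (Energy).** *Let $\epsilon$ be a small enough constant, let $\sqrt\eta\le\epsilon/2$, and assume (4). Let $H_t$ be slowly varying for $t\le t_1<T$. Then the following bounds hold for $t\le t_1+1$.*

*(a) If (7) and $B_t\le B$ hold for $0\le t\le t_1$, then*
$$\|w_t\|\le Ce^{-cqt}\frac{|w_0|}{t+1}+CB,\qquad \|w_t\|+|Dw_t|\le C(\|w_0\|+B).$$

*(b) Let $k\in\{1,2\}$. If (7) and $B_t\le B\gamma_t^k$ hold for $4\le t\le t_1$, and $|w_t|\le B\gamma_t^{k-1}$ for $t\le t_1+1$, then*
$$\|w_t\|+|Dw_t|\le CB\gamma_t^k.$$

*Proof.* Put
$$v_t=Dw_t,\qquad R_t^2=|v_t|^2+\|w_t\|^2,\qquad X_t^2=R_t^2+\gamma_t^2|w_t|^2,\qquad \tau=t+r.$$
Fix a large constant $t_0$ with $\gamma_{t_0}\le\epsilon$. For $t\le t_0$, iterating (7) gives $X_t\le C(|w_0|+B)$ in case (a). In case (b), the bound on $|w_t|$ gives $X_t\le CB$.

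From now on $t\ge t_0$, and the symbols $w,v,H,\gamma,\rho,R,X$ without an index refer to time $t$. By (4),
$$H\succeq\tfrac18I+\Big(\frac{q^2}2-\frac1{4T^2}\Big)M,\qquad \frac1{4T^2}\le\frac1{\tau^2}\le\frac{\gamma^2}{16}.\tag{8}$$
By (4) and (7), we also have $\|v\|\le\epsilon|v|$ and $|v_{t+1}-v|\le C(\epsilon R+B_t)$.

*Step 1: an energy inequality.* Define
$$G_t=|v_t|^2+w_t^TH_{t-1}w_{t-1}-\tfrac\nu2v_t^TH_{t-1}v_t-\xi_{t-1}^T(w_t+w_{t-1}).$$
Multiplying (7) by $p=v_{t+1}+v_t$ gives the identity
$$\begin{aligned}G_{t+1}-G_t={}&-\gamma\langle v,p\rangle-\tfrac\nu2p^THp+\nu\gamma p^THv+w^T(DH_t)w_{t-1}\\&-\tfrac\nu2v^T(DH_t)v-(D\xi_t)^T(w_t+w_{t-1})+\langle\zeta_t,p\rangle.\end{aligned}$$
By (8), $-p^THp\le\gamma^2|p|^2$. Hence
$$G_{t+1}-G_t\le-2\gamma|v|^2+C\gamma(\epsilon R^2+B_tR+B_t^2).$$

Next let $V_t=\frac12(|w_t|^2-|w_{t-1}|^2)$. Multiplying (7) by $w$ gives
$$\begin{aligned}V_{t+1}-\beta_tV_t&=\tfrac12|v_{t+1}|^2+\tfrac{\beta_t}2|v|^2-w^TH\tilde w_t+w^T\xi_t+\langle w,\zeta_t\rangle\\&=|v|^2-w^THw+O(\epsilon R^2+B_tX+B_t^2).\end{aligned}$$
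Both $V_t$ and $V_{t+1}$ equal $\langle w,v\rangle+O(X^2+B_t^2)$.

Define
$$\begin{aligned}E_t&=G_t+\gamma V_t+\tfrac12(1-\tfrac1r)\gamma^2|w|^2,\\
\mathcal Q&=|v|^2+w^THw+\gamma\langle w,v\rangle+\tfrac12(1-\tfrac1r)\gamma^2|w|^2,\\
\mathcal D&=\gamma(|v|^2+w^THw)+\big(\tfrac{\gamma^2}r+\rho\big)\langle w,v\rangle+(1-\tfrac1r)\gamma\rho|w|^2.\end{aligned}$$
Combining the two computations and using $\rho\le\gamma^2/r$, we obtain
$$E_{t+1}\le E_t-\mathcal D+C\gamma(\epsilon R^2+\gamma X^2+B_tX+B_t^2),\qquad E_t=\mathcal Q+O(\epsilon R^2+B_tR).\tag{9}$$
The constants in (9) do not depend on $\epsilon$.

By (8) and $r>4$,
$$\mathcal Q\ge|v|^2+\gamma\langle w,v\rangle+\tfrac5{16}\gamma^2|w|^2+\tfrac18\|w\|^2\ge cX^2.$$
The same calculation with $H_{t-1}$ gives, for $t_0\le t\le t_1+1$,
$$cX_t^2-C\|\xi_{t-1}\|^2\le E_t\le CX_t^2+C\|\xi_{t-1}\|^2.$$

*Step 2: boundedness.* For large $t_0$ and small $q$, we have $(1-1/r)\rho\ge2.9\tau^{-2}$. Since $\gamma/r\le q/4+1/\tau$, Cauchy–Schwarz gives $q^2/2+1.9\tau^{-2}\ge\frac32(\gamma/r)^2$. Therefore
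$$\frac{\mathcal D}\gamma\ge|v|^2-\frac{2\gamma}r|v||w|+\frac{3\gamma^2}{2r^2}|w|^2+\frac18\|w\|^2\ge cX^2.$$
For small $\epsilon$, (9) becomes
$$E_{t+1}\le(1-c\gamma_t)E_t+C\gamma_tB_t^2.\tag{10}$$
Thus $X_t\le CB$ in case (a) when $w_0=0$. Apply this to the sequence $w_t-w_0$, with $\xi_t$ replaced by $\xi_t-H_tw_0$. This gives the second bound in (a).

*Step 3: decay.* By linearity and Step 2, it suffices to prove the first bound in (a) when $B=0$. We have $\gamma/r-1/\tau=O(q)$ and $\rho-\gamma/\tau=O(\gamma(q+\tau^{-2}))$. Hence
$$\begin{aligned}\mathcal D-\tfrac2\tau\mathcal Q&=(\gamma-\tfrac2\tau)(|v|^2+w^THw)+O\big((q+\tau^{-2})X^2\big)\\&\ge\tfrac\gamma{16}R^2-C(q+\tau^{-2}+T^{-1})X^2.\end{aligned}$$
The inequality uses (8) and $\gamma-2/\tau\ge\gamma/2$. The term $\gamma R^2/16$ absorbs the errors containing $\epsilon$ in (9), so
$$E_{t+1}\le\big(1-\tfrac2\tau+C(q+\tau^{-2}+T^{-1})\big)E_t.$$
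It follows that $X_t\le C|w_0|/(t+1)$ for $t\le\min(t_1+1,1/q)$. For later times, (10) and $\gamma_t\ge q$ give $X_t\le Cq|w_0|e^{-cqt}$. Decreasing $c$ yields the claim.

*Step 4: part (b).* The definitions give $|\mathcal D-\gamma\mathcal Q|\le C\gamma^2|w|X$, and by hypothesis $\gamma|w|\le B\gamma^k$. By (9) and Young's inequality,
$$E_{t+1}\le(1-\gamma+C\epsilon\gamma)E_t+C\epsilon^{-1}B^2\gamma^{2k+1}.$$
By (5), $(\gamma_{t+1}/\gamma_t)^{2k}\ge1-4\gamma/r$. Since $r>4$, we can fix $\epsilon$ with $1-C\epsilon>4/r$. Induction then gives $E_t\le CB^2\gamma_t^{2k}$. ∎

To take time differences of (7), we use the following identity, valid for $t\ge1$ and any matrices $H_t$:
$$D(\mathcal Lw)+HD\tilde w=\mathcal L(Dw)+H\widetilde{Dw}-MZ[Dw],\qquad Z[u]_t=(D\beta_t)(I-\nu M^{-1}H_t)u_{t-1}.\tag{11}$$
For slowly varying $H_t$, (4) and (5) give
$$|Z[u]_t|\le C\gamma_t^2|u_{t-1}|,\qquad |DZ[u]_t|\le C\gamma_t^3|u_{t-1}|+C\gamma_t^2|Du_{t-1}|.$$

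### A.5 The Induction

Call a sequence $p$ *$\omega$-regular* if $[p_t-z_*]\le\omega$ and $[Dp_t]\le\omega\gamma_t$ at the times considered.

**Lemma 3 (Products).** *On the event of Lemma 1, the following hold for $|S|\le2$.*

*(a) If $p$ and $p'$ are $\omega$-regular for a small enough constant $\omega$, then $H^S(p_t,p_t')$ is slowly varying.*

*(b) Let $p$ be $1$-regular and let $|J|\le2$. Suppose that*

- *$[u]_J\le U$ and $[w]_J\le W$ at times $t-1$ and $t$;*
- *$\|Du_t\|\le U\gamma_t$ and $\|Dw_t\|\le W\gamma_t$;*
- *for each $j\in J$, either $|b_j^TD^ku_t|\le\sqrt\ell\,U\gamma_t^k$ for $k=0,1$, or the analogous bounds hold for $w$.*

*Then $\|D^k(\nabla^3F^S(p)[u,w])_t\|\le CUW\gamma_t^k$ for $k=0,1$.*

*Proof.* Lemma 1(c) gives $\|\nabla^2F^S(z)-\nabla^2F^S(z')\|\le C[z-z']$ whenever $[z-z_*],[z'-z_*]\le1$. Together with Lemma 1(d) and $\mathbb E\nabla^2F(z_*)\succeq P$, this proves (a).

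For (b), first omit the summands with indices in $J$. The case $k=0$ is then Lemma 1(c). For $k=1$, the product rule gives three terms: $\nabla^3F[Du,w]$, $\nabla^3F[u,Dw]$, and an average of $\nabla^4F[Dp,u,w]$. Lemma 1(c) bounds each by $CUW\gamma_t$. We place the Euclidean norm on $Du$ in the first term and on $Dw$ in the second.

A summand with index $j\in J$ equals $\frac1m\phi_j'''(b_j^Tp)(b_j^Tu)(b_j^Tw)b_j$. We have $|\phi_j'''(b_j^Tp)|\le C\sqrt\ell$ and $\|b_j\|\le C\sqrt N$. One inner product is bounded by hypothesis and the other by Cauchy–Schwarz, so their product is at most $C\sqrt{N\ell}\,UW$. The total is at most $C(N\ell/m)UW$. Differencing any scalar factor gains a factor $C\gamma_t$. ∎

**Lemma 4 (Induction).** *Work on the event of Lemma 1, with $\Delta\le\delta$. Suppose that the following hold for all $t\le t_1$, where $t_1\le T$:*
$$\|D^k(z_t^S-z_*)\|\le K\delta\gamma_t^k\qquad(|S|\le2,\ k=0,1,2),\tag{12}$$
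$$\|D^k(z_t^S-z_t^{S\cup i})\|\le K\theta\gamma_t^k\qquad(|S|\le1,\ i\notin S,\ k=0,1),\tag{13}$$
$$\|z_t-z_t^i-z_t^j+z_t^{ij}\|\le K^3\theta^2\qquad(i\ne j).\tag{14}$$
*Then, for $t\le t_1$,*
$$[D^k(z_t^S-z_*)]\le CK\delta\gamma_t^k\qquad(|S|\le2,\ k=0,1),\tag{15}$$
$$[z_t^S-z_t^{S\cup i}]_{\{i\}}\le CK\theta\qquad(|S|\le1,\ i\notin S).\tag{16}$$
*If $t_1<T$, then (12)–(14) also hold at time $t_1+1$.*

*Proof.* In this proof, $C$ does not depend on $K$ or $\delta$.

*Step 1: incoherence.* Fix $j$. The difference $z^S-z^j$ is a signed sum of at most three differences of the type in (13). Lemma 1(a) and (b) give
$$|b_j^TD^k(z_t^S-z_*)|\le C\sqrt\ell\,K\delta\gamma_t^k+C\sqrt N\,K\theta\gamma_t^k.$$
This proves (15), since $\sqrt N\theta\le\delta\sqrt\ell$.

For $j\ne i$, (14) shows that $z^S-z^{S\cup i}$ is within $2K^3\theta^2$ of $z^j-z^{ij}$. Therefore
$$|b_j^T(z_t^S-z_t^{S\cup i})|\le C\sqrt\ell\,K\theta+C\sqrt N\,K^3\theta^2.$$
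This proves (16), since $K^3\delta\le1$.

Consider an affine combination, with bounded constant coefficients, of $z_*$ and boundedly many sequences $\tilde z^S$, each delayed by at most two steps. By (15), it is $CK\delta$-regular. For small $\delta$, Lemma 3(a) therefore makes every sequence $H_t$ below slowly varying, and every sequence $p$ below is $1$-regular.

*Step 2: the bound (12).* Fix $S$ and drop it from the notation. The error $z-z_*$ solves (7) with $H=H(\tilde z,z_*)$, $\xi=-\nabla F(z_*)$ and $\zeta=0$. Here $\|\xi\|\le\Delta+C\theta\le C\delta$. With $v=Dz$, Lemma 2(a) gives
$$\|z_t-z_*\|+|v_t|\le C\delta\qquad(t\le t_1+1).$$

Now let $H_t=H(\tilde z_t,\tilde z_{t-1})$. Differencing the algorithm and using (11) gives
$$\mathcal Lv+H\tilde v=MZ[v].$$
For this equation $B_t\le C\delta\gamma_t$. Lemma 2(b) with $k=1$ gives $\|v_t\|+|Dv_t|\le C\delta\gamma_t$.

Differencing once more shows that $Dv$ solves (7) with
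$$\xi_t=-(DH_t)\tilde v_{t-1},\qquad \zeta=DZ[v]+Z[Dv].$$
The bounds just obtained give $|\zeta_t|\le C\delta\gamma_t^3$. The vector $-\xi_t$ is an average of terms
$$\nabla^3F(p_t)\big[\alpha D\tilde z_t+(1-\alpha)D\tilde z_{t-1},\ \tilde v_{t-1}\big].$$
By (12) and (15), Lemma 3(b) applies with $J=\emptyset$ and $U=W=CK\delta\gamma_t$. Hence $B_t\le C(\delta+K^2\delta^2)\gamma_t^2\le C\delta\gamma_t^2$. Lemma 2(b) with $k=2$ gives $\|Dv_t\|\le C\delta\gamma_t^2$.

*Step 3: the bound (13).* Write $z=z^S$, $z'=z^{S\cup i}$ and $d=z-z'$. Then
$$\mathcal Ld+\nabla F^S(\tilde z)-\nabla F^S(\tilde z')=-\Gamma_i(\tilde z').\tag{17}$$
By Lemma 1(a), Lemma 1(b) and (12), $|b_i^TD^k\tilde z_t'|\le C\sqrt\ell\,\gamma_t^k$ for $k\le2$. On this range, $|\phi_i^{(k)}|\le C\ell^{(4-k)/2}$. It follows that
$$\|D^k\Gamma_i(\tilde z')_t\|\le C\theta\gamma_t^k\qquad(k\le2).$$
Lemma 2(a), with $H=H^S(\tilde z,\tilde z')$, gives $\|d_t\|+|Dd_t|\le C\theta$. Here we use $\|d_0\|\le C\theta$, which is trivial for a fixed start and is Lemma 5 otherwise.

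Let $H_t=H^S(\tilde z_t,\tilde z_{t-1})$ and $H_t'=H^S(\tilde z_t',\tilde z_{t-1}')$. Differencing (17) and using (11) shows that $Dd$ solves (7) with
$$\xi=-D\Gamma_i(\tilde z')-(H-H')D\tilde z',\qquad \zeta=Z[Dd].$$
The vector $(H_t-H_t')D\tilde z_t'$ is an average of terms
$$\nabla^3F^S(p_t)\big[\alpha\tilde d_t+(1-\alpha)\tilde d_{t-1},\ D\tilde z_t'\big].$$
Apply Lemma 3(b) with $J=\{i\}$, $U=CK\theta$ and $W=CK\delta\gamma_t$. The first argument is controlled by (13) and (16). The second is controlled by (12) and (15), and at the index $i$ by Lemma 1(b).

We obtain $B_t\le C(1+K^2\delta)\theta\gamma_t\le C\theta\gamma_t$. Lemma 2(b) with $k=1$ gives $\|Dd_t\|\le C\theta\gamma_t$.

*Step 4: the bound (14).* Return to the original notation, and put
$$e=z-z^i-z^j+z^{ij},\qquad u=\tilde z^i-\tilde z^{ij},\qquad u'=\tilde z^j-\tilde z^{ij}.$$
Combine the four recursions, and add and subtract $\nabla F(\tilde z^{ij}+u+u')$. This shows that $e$ solves (7) with $H=H(\tilde z,\tilde z^{ij}+u+u')$, $\zeta=0$, and
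$$\begin{aligned}-\xi={}&\int_0^1\!\!\int_0^1\nabla^3F(\tilde z^{ij}+\alpha u+\alpha'u')[u,u']\,d\alpha\,d\alpha'\\&+\big(\Gamma_i(\tilde z^i)-\Gamma_i(\tilde z^{ij})\big)+\big(\Gamma_j(\tilde z^j)-\Gamma_j(\tilde z^{ij})\big).\end{aligned}$$
By Lemma 1(b) and (13),
$$|b_i^TD^ku_t|+|b_j^TD^ku_t'|\le C\sqrt\ell\,K\theta\gamma_t^k\qquad(k=0,1).$$

Together with (13) and (16), this lets us apply Lemma 3(b) with $J=\{i,j\}$ and $U=W=CK\theta$. The integral therefore contributes at most $CK^2\theta^2$ to $B_t$.

The first difference of $\Gamma$ terms equals $\frac1m(b_i^Tu)b_i$ times an average of $\phi_i''$. That average is at most $C\ell$, and its time difference is at most $C\ell\gamma_t$. So it contributes at most $CK\theta^2$, and the same holds for the index $j$.

Lemma 2(a) now gives $\|e_t\|\le C\|e_0\|+CK^2\theta^2$.

For a fixed start, and by Lemma 5 for the spectral one, $\|z_0^S-z_*\|\le\delta$ (as used in Step 2) and $\|e_0\|\le C\theta^2$. All the new bounds hold up to time $t_1+1$. Taking $K$ larger than the constants above completes the induction. ∎

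### A.6 The Initialization

**Lemma 5 (Initialization).** *Under the hypotheses of Theorem 1, with probability at least $1-m^{-11}$, the spectral initializations satisfy*
$$\|z_0^S-z_*\|\le\delta,\qquad \|z_0^S-z_0^{S\cup i}\|\le C\theta,\qquad \|z_0-z_0^i-z_0^j+z_0^{ij}\|\le C\theta^2$$
*for the index sets in (12)–(14). Moreover, $\|x^0-x_*\|\le\lambda_0^{-1/2}$.*

*Proof.* Use the coordinates of Section A.1 with $\lambda_0$ in place of $\lambda$, keeping $N$ and $\ell$. This strengthens the norm and decreases $\operatorname{tr}P$, so Lemma 1 still applies. The last claim will follow from the first. We drop the time index, and write $Q^S,Y^S$ for the matrices in these coordinates.

We have $\|(I-P)z_*\|^2\le z_*^T(I-P)z_*=\lambda_0\|x_*\|^2$, which we may assume is at most $\omega^2$. Also $\mathbb Ey_1b_1b_1^T=P+2Pz_*z_*^TP$. Lemma 1(d) gives
$$\|Q^S-I\|\le\omega,\qquad \|Y^S-P-2z_*z_*^T\|\le C\omega.$$
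The Rayleigh quotient of $P+2z_*z_*^T$ is $3+O(\omega)$ at $z_*$. At a unit vector $v$ it is at most $1+2(v^Tz_*)^2$. Hence $\|z^S-z_*\|\le C\sqrt\omega\le\delta$ for small $\omega$.

The point $z^S$ is a zero of
$$\Psi^S(x)=(x^TQ^Sx)Q^Sx-\tfrac13Y^Sx.$$
On the ball of radius $3\delta$ about $z_*$, the Jacobian of $\Psi^S$ is symmetric and equals $I+\frac43z_*z_*^T-\frac13P+O(\delta)\succeq\frac12I$. Its second derivative is bounded there. For $i\notin S$,
$$(\Psi^S-\Psi^{S\cup i})(x)=\frac1m\Big((b_i^Tx)^2Q^{S\cup i}x+\big(x^TQ^Sx-\tfrac13y_i\big)(b_i^Tx)b_i\Big).$$
By Lemma 1(a) and (b), this has norm at most $C\theta$ at $x=z^{S\cup i}$. Strong monotonicity gives the second claim.

For the third, let $\Lambda_i=\Psi-\Psi^i$ and $\Lambda_{ij}=\Psi-\Psi^i-\Psi^j+\Psi^{ij}$. Then
$$\Psi(z^i)+\Psi(z^j)-\Psi(z^{ij})=\big(\Lambda_i(z^i)-\Lambda_i(z^{ij})\big)+\big(\Lambda_j(z^j)-\Lambda_j(z^{ij})\big)+\Lambda_{ij}(z^{ij}).$$
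Since $|b_i^T(z^i-z^{ij})|\le C\sqrt\ell\,\theta$, the first difference on the right has norm at most $C\theta^2$. The same holds for the second. Finally,
$$\Lambda_{ij}(x)=m^{-2}\big((b_i^Tx)^2(b_j^Tx)b_j+(b_j^Tx)^2(b_i^Tx)b_i\big),$$
which has norm at most $C\theta/m\le C\theta^2$ at $z^{ij}$.

Put $\hat z=z^i+z^j-z^{ij}$. The bound on the second derivative now gives $\|\Psi(\hat z)\|\le C\theta^2$. Therefore $\|z-\hat z\|\le2\|\Psi(\hat z)\|\le C\theta^2$. ∎

### A.7 Proof of Proposition 1

Here constants may depend on $\delta_0$. Use the coordinates $\Sigma^{1/2}x=(u,w)\in\mathbb R\times\mathbb R^{n-1}$, and let $h=\sqrt\eta=m^{-6}$. With probability tending to one, the following all hold:

- $L=\frac1m\sum_is_i^4$ lies in $[2,4]$;
- $\max_is_i^4\le C\log^2m$ and $\max_i\|\Sigma^{-1/2}a_i\|^2\le Cm$;
- at least $m/4$ indices have $|s_i|\ge1$.

On the axis $w=0$, the loss is $\frac L4(u^2-1)^2$. On bounded sets, its gradient and Hessian are $O(m^2)$.

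Consider times $t\le Cm/h$, as long as the iterates stay bounded. The coordinate $w$ has step size $\eta\mu$, so $\|w_t\|\le C\eta\mu m^2t^2\le C\mu m^4$. Its effect on the $u$-derivative of the loss is $O(\mu m^6)=O(h)$. Also $1-\beta\le2h^2$.

Consequently, for either method, the pair $(u_t,(u_t-u_{t-1})/h)$ is updated by the time-$h$ flow of
$$\ddot u=-Lu(u^2-1),$$
up to an error $O(h^2)$ per step.

Let $U$ be the solution for $L=1$ with $U(0)=1+\delta_0$ and $\dot U(0)=0$. It is periodic, with some period $\Pi$, and
$$U(\Pi/2)=(1-2\delta_0-\delta_0^2)^{1/2}<1-\delta_0.$$
In action-angle coordinates near the orbit, the flow preserves the action and advances the angle at a rate that depends smoothly on the action. Over $Cm/h$ steps the action drifts by $O(mh)$, and the error in the angle is $O(m^2h)=o(1)$. Hence the iterates do stay bounded, and $u_t=U(\sqrt L\,ht)+o(1)$ uniformly.

The same holds for the $i$th leave-one-out sequence, with $L_i=L-s_i^4/m$. If $|s_i|\ge1$, then $\omega_i=1-\sqrt{L_i/L}$ lies between $c/m$ and $C\log^2m/m$.

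Let $k$ be the integer nearest to $1/(2\omega_i)$, and let $t$ be the integer nearest to $k\Pi/(\sqrt L\,h)$. Then $t\le Cm/h$, and
$$u_t=U(0)+o(1),\qquad u_t^i=U(\Pi/2)+o(1).$$
These differ by at least $2\delta_0-o(1)\ge\delta_0$. ∎
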